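# Two-Sided Expert Robustification for Online Optimization with Memory Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**—In online optimization with memory costs, the actions of a machine learning (ML) model can be corrected so that they cost at most $\lambda$ times as much as those of a trusted expert. This guarantee, due to Li, Yang and Ren, does not say whether good ML performance survives the correction. In this paper, we give an algorithm, two-sided expert robustification (TER), that keeps the ratio $\lambda$ against the expert and adds a ratio $\mu$ against the ML actions, for multi-step memory costs in any norm. TER is deterministic for convex hitting costs and randomized otherwise. The tradeoff is governed by one number $\kappa$, the reservation gain of the memory cost. For every memory cost, we prove that a finite $\mu$ is achievable when $\lambda>\max(1,\kappa)$ and impossible when $\lambda<\kappa$. For every $\kappa\ge1$, we determine the exact worst-case Pareto frontier of $(\lambda,\mu)$, and TER attains it. When $\kappa>1$, it satisfies $\mu=\Theta((\lambda-\kappa)^{-2\kappa/(\kappa-1)})$ near the threshold. Finally, we obtain the exact frontier of deterministic algorithms for non-convex hitting costs in closed form.

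## I. Introduction

Many online decisions are expensive to revise. A generator pays for ramping, a data center pays for starting servers, and a robot pays for acceleration. These memory costs tie each action to one or several earlier ones, so an agent that changes its plan also pays for the transition.

Two kinds of plans are commonly available. An expert algorithm has a worst-case guarantee but tends to be cautious. An ML-based optimizer can do much better on familiar inputs and much worse on others. One would like to stay close to whichever is cheaper.

Li, Yang and Ren [1] achieved half of this goal with expert-robustified learning (ERL). Their main theorem states that, for any $\lambda\ge1$ and $B\ge0$, ERL costs at most $\lambda\cdot\mathrm{cost}(\pi)+B$, where $\pi$ is the expert. It holds even for multi-step memory costs $\|x_t-\sum_{i=1}^qC_ix_{t-i}\|$. However, an algorithm that ignores ML has the same guarantee. Bounds against both plans are known for single-step costs in a metric space [3]–[7]. They rely on the fact that changing plans costs no more than the two plans have paid so far, which can fail under multi-step memory.

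In this paper, we strengthen the guarantee of [1] to
$$\mathrm{cost}(\mathrm{TER})\le\min\{\lambda\cdot\mathrm{cost}(\pi),\ \mu\cdot\mathrm{cost}(\mathrm{ML})\},$$
with no additive term and no dependence on the horizon or the diameter. We introduce the reservation gain $\kappa$, which compares the cost of undoing a deviation with the cost of creating it. TER achieves a finite $\mu$ whenever $\lambda>\max(1,\kappa)$ (Theorem V.1), and this threshold is sharp for each individual memory cost (Theorem V.2). For $\kappa\ge1$, TER attains exactly the pairs $(\lambda,\mu)$ that can be guaranteed for all memory costs of gain at most $\kappa$ (Theorem V.3). When $\kappa>1$, the matching lower bound already holds in $\mathbb R^3$, under any norm.

## II. Related Works

Single-step memory costs have been studied extensively with ML advice. The combining algorithms below treat both plans as black boxes, so either plan may receive the smaller ratio. Antoniadis et al. [3] obtain ratio 9 against both plans. Christianson, Handina and Wierman [4] obtain $(3+\epsilon,O(\epsilon^{-2}))$ by switching, and $(\sqrt2+\epsilon,O(\epsilon^{-2}))$ by interpolation for convex Euclidean problems. For $\alpha$-polyhedral costs, Rutten et al. [5] give a deterministic algorithm with consistency $1+\epsilon$ and robustness $2^{\tilde O(1/(\alpha\epsilon))}$. The randomized algorithm DART [6] achieves $(1+\epsilon,2^{O(1/\epsilon)})$ for metrical task systems, where exponential growth is necessary.

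The closest result is that of Ali [7], who considers two algorithms whose switching cost is bounded by their cumulative costs. That work obtains the factor $(2e+o(1))e^{2/\epsilon}$ and shows that the exponent 2 is optimal. Metrical task systems correspond to $\kappa=1$ here. In this case, we recover that upper bound, show that the constant $2e$ is also optimal, and determine the whole frontier. The case $\kappa>1$ behaves differently, since ratios near 1 become unattainable.

For multi-step memory, Shi et al. [9] design experts for squared costs. Li, Yang, Wierman and Ren [2] extend robustification to squared nonlinear memory and delayed feedback, assuming smooth and strongly convex hitting costs. Their bound against ML contains an error term that depends on the distances between the ML and expert actions. We know of no earlier multiplicative two-sided guarantee for the multi-step costs of [1].

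Finally, the case $\kappa=1$ is closely related to searching on a line. The symmetric points of our two frontiers are then the classical ratios $4.591\ldots$ and $9$ (see [10]), and biased versions of line search are solved in [11], [12]. We borrow the reservation cost from [1], the use of mixing weights from [4], [6], [13], and derandomization by averaging from [14]. Continuous interpolation with potentials is also used in [7]. Our randomized lower bound adapts the sliding method for maximum principles [15].

## III. Formulation for Single-Step Memory Cost

We start with the simplest memory cost. At step $t$, the agent sees a hitting cost $f_t=f(\cdot,y_t)\ge0$ on $\mathcal X\subseteq\mathbb R^d$, an expert action $x_t^\pi\in\mathcal X$, and an ML action $\tilde x_t\in\mathcal X$. It chooses $x_t\in\mathcal X$ and pays $f_t(x_t)+\|x_t-x_{t-1}\|$, where $\|\cdot\|$ is any norm. The three sequences have the same initial actions, and the horizon $T$ is not announced. A problem is *convex* if $\mathcal X$ and all $f_t$ are convex.

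Let $a_t$ and $m_t$ be the step-$t$ costs of the expert and of ML, each along its own trajectory. We write
$$A_t=\sum_{s\le t}a_s,\qquad M_t=\sum_{s\le t}m_s,\qquad S_t=A_t+M_t.$$

**Definition 1 ($\alpha$-polyhedral).** For $\alpha>0$, a hitting cost $f_t$ is $\alpha$-polyhedral if some $x^*\in\mathcal X$ satisfies $f_t(x)\ge f_t(x^*)+\alpha\|x-x^*\|$ throughout $\mathcal X$. The value $\alpha=0$ imposes no condition.

**Definition 2 (Two-sided competitive ratio).** For $\lambda,\mu\ge1$, an algorithm is $(\lambda,\mu)$-competitive with additive factor $B$ if
$$\mathrm{cost}(x_{1:T})\le\min\{\lambda A_T,\mu M_T\}+B$$
for all horizons, hitting costs, expert actions and ML actions. It is *strictly* competitive if $B=0$. For a randomized algorithm, the cost is an expectation, and the input is fixed independently of the random bits.

## IV. TER: Two-Sided Expert Robustification

### A. A Primer on ERL

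ERL projects $\tilde x_t$ onto the actions satisfying
$$\mathrm{cost}(x_{1:t})+\|x_t-x_t^\pi\|\le\lambda A_t+B.\tag{1}$$
The second term is a reservation cost, which pays for a return to the expert. The constraint does not involve $M_t$, so it treats good and bad ML trajectories alike. We use the observed costs of both plans to choose among its feasible actions.

### B. Mixing the Two Plans

TER places a weight $\theta_t\in[0,1]$ on ML, starting from $\theta_0=0$. For $\alpha$-polyhedral costs, the two plans are at distance at most $\kappa S_t$, where $\kappa=1/(1+\alpha)$. This suggests controlling the surrogate cost
$$V_t=\sum_{s\le t}\Big[(1-\theta_s)a_s+\theta_sm_s+\kappa S_{s-1}|\theta_s-\theta_{s-1}|\Big].\tag{2}$$
We allow any $\kappa>0$ in preparation for Section V. Choose $0<\rho_0<\rho_1<1$ and set
$$\nu=\frac{1+\kappa}{2\kappa},\qquad\omega(\rho)=\big(\rho(1-\rho)\big)^{-\nu},\qquad J=\int_{\rho_0}^{\rho_1}\omega .$$
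The target weight $\psi(\rho)$ is $0$ for $\rho\le\rho_0$, is $1$ for $\rho\ge\rho_1$, and is $J^{-1}\int_{\rho_0}^\rho\omega$ in between. Let $\psi_t=\psi(A_t/S_t)$, with $\psi_t=0$ if $S_t=0$. Define
$$\chi_t(\theta)=(1-\theta)a_t+\theta m_t+\kappa S_{t-1}|\theta-\psi_{t-1}|+\kappa S_t|\psi_t-\theta|.$$

> **Algorithm 1: TER**
>
> **Require:** $\kappa,\rho_0,\rho_1$. The randomized version draws one uniform $\xi\in(0,1)$.
>
> For $t=1,2,\ldots$:
> 1. Observe $f_t,x_t^\pi,\tilde x_t$ and compute $\psi_t$.
> 2. Let $\theta_t$ minimize $\chi_t$ over $\{\psi_{t-1},\psi_t\}$. For $\kappa\ge1$, one can always take $\theta_t=\psi_t$.
> 3. *Deterministic version:* play $(1-\theta_t)x_t^\pi+\theta_t\tilde x_t$. *Randomized version:* play $\tilde x_t$ if $\xi<\theta_t$, and $x_t^\pi$ otherwise.

The resulting ratios are
$$\bar\lambda=1+\frac{2\kappa(1-\rho_0)\omega(\rho_0)}{J},\qquad\bar\mu=1+\frac{2\kappa\rho_1\omega(\rho_1)}{J}.\tag{3}$$
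Let $\mathcal R_\kappa$ consist of the pairs $(\lambda,\mu)$ such that $\lambda\ge\bar\lambda$ and $\mu\ge\bar\mu$ for some $\rho_0<\rho_1$. Given such a pair, TER is run with these $\rho_0,\rho_1$.

**Theorem IV.1.** *Let the hitting costs be $\alpha$-polyhedral, $\kappa\ge1/(1+\alpha)$, and $(\lambda,\mu)\in\mathcal R_\kappa$. Randomized TER is strictly $(\lambda,\mu)$-competitive. For convex problems, so is deterministic TER, and its actions satisfy (1) with $B=0$.*

The proof is in Appendix A. The next result, proved in Appendix B, describes $\mu^*_\kappa(\lambda)=\inf\{\mu:(\lambda,\mu)\in\mathcal R_\kappa\}$.

**Proposition IV.2.** *The value $\mu_\kappa^*(\lambda)$ is finite exactly when $\lambda>\max(1,\kappa)$. For fixed $\kappa$ and $\lambda=\max(1,\kappa)+\epsilon$ with $\epsilon\downarrow0$,*
$$\mu^*_\kappa(\lambda)=\begin{cases}O\big(\epsilon^{-2\kappa/(1-\kappa)}\big),&\kappa<1,\\ (2e+o(1))\,e^{2/\epsilon},&\kappa=1,\\ \Theta\big(\epsilon^{-2\kappa/(\kappa-1)}\big),&\kappa>1.\end{cases}$$

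Thus, for fixed $\alpha>0$, randomized TER is $(1+\epsilon,O(\epsilon^{-2/\alpha}))$-competitive in every norm, without convexity. The general bounds of [5]–[7] are exponential in $1/\epsilon$ in this setting.

### C. Deterministic Switching

If neither convexity nor randomization is available, we restrict $\theta_t$ to $\{0,1\}$. For $\kappa\ge1$, let $\mathcal D_\kappa$ consist of the pairs with $\lambda,\mu>\kappa$ and
$$(\lambda-\kappa)(\mu-\kappa)\ge(1+\kappa)\Big(\sqrt{\lambda-1}+\sqrt{\mu-1}\Big)^2.\tag{4}$$
A suitable $\mu$ exists exactly when $\lambda>1+2\kappa$. Set
$$X=\frac{\sqrt{\mu-1}}{\sqrt{\lambda-1}+\sqrt{\mu-1}},\qquad w=X(\lambda-\kappa),\qquad z=(1-X)(\mu-\kappa).$$
TER-Switch starts by following the expert. Before acting at step $t$, it changes from the expert to ML if $wA_t>(\mu-1)M_t$, and from ML to the expert if $zM_t>(\lambda-1)A_t$.

**Theorem IV.3.** *For $\kappa\ge1$ and $(\lambda,\mu)\in\mathcal D_\kappa$, TER-Switch is strictly $(\lambda,\mu)$-competitive for arbitrary hitting costs.*

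This is also proved in Appendix A.

## V. Extension to Multi-Step Memory Cost

We now take the memory cost to be $\|(Lx)_t\|$, where the *residual* is
$$(Lx)_t=x_t-\sum_{i=1}^qC_ix_{t-i},\qquad C_i\in\mathbb R^{d\times d}.$$
Let $\beta=\sum_i\|C_i\|$, in the induced norm.

**Reservation gain.** For a sequence $\delta$ with $\delta_s=0$ for $s\le0$, define
$$g_{t,k}(\delta)=\sum_{j=0}^{q-k}C_{k+j}\delta_{t-j},\qquad G_t(\delta)=\sum_{k=1}^q\|g_{t,k}(\delta)\|.$$
The reservation cost of ERL is $G_t(x-x^\pi)$, with terms beyond the horizon omitted.

**Definition 3 (Reservation gain).** For $\alpha\ge0$,
$$\kappa_\alpha=\sup_{t\ge1}\ \sup_{\delta_{1:t}\ne0}\ \frac{G_t(\delta)}{\sum_{s\le t}\big(\|(L\delta)_s\|+\alpha\|\delta_s\|\big)}.$$

For the single-step cost, $\kappa_\alpha=1/(1+\alpha)$. In general, $G_t(\delta)\le\beta\sum_{s\le t}\|\delta_s\|$, so $\kappa_\alpha\le\beta/\alpha$ is finite whenever $\alpha>0$.

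**Competitive ratios of TER.** The algorithms need no change beyond the value of $\kappa$. The following theorem is proved in Appendix A.

**Theorem V.1.** *Let the hitting costs be $\alpha$-polyhedral with $\alpha\ge0$, and let $\kappa\in(0,\infty)$ satisfy $\kappa\ge\kappa_\alpha$.*

*(a) For $(\lambda,\mu)\in\mathcal R_\kappa$, randomized TER is strictly $(\lambda,\mu)$-competitive. For convex problems, so is deterministic TER, and it satisfies*
$$\mathrm{cost}(x_{1:t})+G_t(x-x^\pi)\le\lambda A_t\quad\text{for all }t.\tag{5}$$

*(b) For $\kappa\ge1$ and $(\lambda,\mu)\in\mathcal D_\kappa$, TER-Switch is strictly $(\lambda,\mu)$-competitive, without convexity.*

By (5), the projection of ERL leaves the mixed actions unchanged on convex problems. Feeding them to that projection therefore keeps the theorem of [1] on every input and adds the ratio $\mu$ on convex inputs.

**Competitive ratio against OPT.** For $\alpha>0$, the expert Robust, which minimizes each hitting cost, is strictly $\max(\frac{1+\beta}{\alpha},1)$-competitive against the offline optimum OPT ([1, Theorem V.1]; see [8] for the single-step case). This gives the following consequence.

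**Corollary V.1.** *Let $\alpha>0$ and let the expert be Robust. Under the conditions of Theorem V.1, the (expected) cost is at most*
$$\min\Big\{\lambda\max\Big(\frac{1+\beta}{\alpha},1\Big)\mathrm{cost}(\mathrm{OPT}),\ \mu\cdot\mathrm{cost}(\mathrm{ML})\Big\}.$$

**Optimality.** Our lower bounds take $\mathcal X=\mathbb R^d$ and, like the main theorem of [1], concern arbitrary experts. The first applies to each memory cost separately and is proved in Appendix C.

**Theorem V.2.** *Fix any norm, memory cost and $\alpha\ge0$. If $\lambda<\kappa_\alpha$, no randomized algorithm is $(\lambda,\mu)$-competitive on convex $\alpha$-polyhedral hitting costs, for any finite $\mu$ and $B$. Hence the infimum of the values $\lambda\ge1$ that admit a finite $\mu$ is exactly $\max(1,\kappa_\alpha)$.*

The second, proved in Appendix D, shows that neither region in Theorem V.1 can be enlarged when $\kappa\ge1$.

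**Theorem V.3.** *Let $\lambda,\mu>1$. For $\kappa>1$, fix any norm on $\mathbb R^d$ with $d\ge3$, and let $\mathcal C$ be the class of memory costs with $\kappa_0\le\kappa$. For $\kappa=1$, let $\mathcal C$ be the class of single-step $\ell_1$ costs in all dimensions.*

*(a) If $(\lambda,\mu)\notin\mathcal R_\kappa$, some memory cost in $\mathcal C$ admits no randomized $(\lambda,\mu)$-competitive algorithm, even for convex hitting costs.*

*(b) If $(\lambda,\mu)\notin\mathcal D_\kappa$, some memory cost in $\mathcal C$ admits no deterministic $(\lambda,\mu)$-competitive algorithm for arbitrary hitting costs.*

*Both statements allow any additive factor.*

## VI. Examples

**Momentum.** Consider the memory cost $\|(x_t-x_{t-1})-\gamma(x_{t-1}-x_{t-2})\|$ with $0\le\gamma<1$. Since $G_t$ is a seminorm, $\kappa_0$ is determined by sequences with a single nonzero residual $v$. After $j$ steps, such a sequence equals $h_jv$, where $h_j=1+\gamma+\dots+\gamma^j$. Thus
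$$\kappa_0=\sup_j(h_{j+1}+\gamma h_j)=\frac{1+\gamma}{1-\gamma}.$$
For $\gamma=1/2$, an algorithm that guarantees a ratio below 3 against the expert has no finite ratio against ML, even for convex costs on the line. At $\lambda=3+\epsilon$, TER achieves $\mu=O(\epsilon^{-3})$.

**Acceleration.** The motion-planning cost of [1] is $\|x_t-2x_{t-1}+x_{t-2}\|$. The ramp $\delta_s=sv$ of length $n$ gives
$$\kappa_\alpha\ge\frac{2n+1}{1+\alpha n(n+1)/2}.$$
Hence $\kappa_0=\infty$. For $0<\alpha\le1$, taking $n=\lfloor\alpha^{-1/2}\rfloor$ gives $\kappa_\alpha\ge1/(2\sqrt\alpha)$.

Conversely, normalize the denominator in Definition 3 to 1. Every increment of $\delta$ then has norm at most 1, and one of the last $\lceil\alpha^{-1/2}\rceil$ terms has norm at most $\alpha^{-1/2}$. Therefore $\|\delta_t\|\le2/\sqrt\alpha$ and $G_t(\delta)\le1+4/\sqrt\alpha$. The threshold for acceleration costs is thus $\Theta(\alpha^{-1/2})$.

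## VII. Conclusion

We have added a guarantee against ML to expert robustification under multi-step memory. The reservation gain locates the threshold for every memory cost, and it determines the exact worst-case tradeoffs when it is at least 1. A particular memory cost may admit a smaller $\mu$ than the worst one of the same gain. We have not determined the frontier for $\kappa<1$, nor the behavior of each individual memory cost exactly at its threshold.

## Appendix

### A. Proof of Theorems IV.1, IV.3 and V.1

The first two theorems are the single-step case of Theorem V.1, so we prove the latter.

**Reduction to the surrogate cost.** Let $\delta=\tilde x-x^\pi$. Definition 1 and nonnegativity give $\alpha\|\delta_s\|\le f_s(x^\pi_s)+f_s(\tilde x_s)$. Also, $\|(L\delta)_s\|\le\|(Lx^\pi)_s\|+\|(L\tilde x)_s\|$. Hence $G_s(\delta)\le\kappa S_s$.

For any weights, the actions $x_s=x_s^\pi+\theta_s\delta_s$ satisfy
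$$(Lx)_s=(1-\theta_s)(Lx^\pi)_s+\theta_s(L\tilde x)_s+E_s,\qquad E_s=\sum_{i=1}^q(\theta_s-\theta_{s-i})C_i\delta_{s-i}.\tag{6}$$
Telescoping $\theta_s-\theta_{s-i}$ gives
$$E_s=\sum_{k=1}^q(\theta_{s-k+1}-\theta_{s-k})\,g_{s-k,k}(\delta).$$
Fix $t$ and, for this calculation only, set $\theta_s=0$ for $s>t$. Then $E_{t+k}=-g_{t,k}(x-x^\pi)$ for $1\le k\le q$, and
$$\sum_{s\le t+q}\|E_s\|\le\sum_{s\le t}|\theta_{s+1}-\theta_s|\,G_s(\delta).$$
If the problem is convex, or if all weights lie in $\{0,1\}$, we conclude that
$$\mathrm{cost}(x_{1:t})+G_t(x-x^\pi)\le V_t+\kappa S_t\theta_t,\qquad\mathrm{cost}(x_{1:t})\le V_t.\tag{7}$$
The second bound follows by summing $\|E_s\|$ over $s\le t$ only. The random weights $\mathbf 1[\xi<\theta_s]$ have expected surrogate cost exactly $V_t$. It therefore suffices to bound the right sides of (7).

**Part (a).** For any function $\vartheta$ whose derivative is a constant multiple of $\omega$, define
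$$P_\vartheta(\rho)=\rho+(1-2\rho)\vartheta+2\kappa\rho(1-\rho)\vartheta'.$$
Since $(2\kappa\rho(1-\rho)\omega)'=(\kappa-1)(1-2\rho)\omega$, we have $P_\vartheta'=1-2\vartheta+\kappa(1-2\rho)\vartheta'$. Consequently,
$$P_\vartheta+(1-\rho)P_\vartheta'=1-\vartheta+\kappa(1-\rho)\vartheta',\qquad P_\vartheta-\rho P_\vartheta'=\vartheta+\kappa\rho\vartheta'.\tag{8}$$

Write $S=A+M$ and $\rho=A/S$. Define the potential by $\Phi(0,0)=0$ and
$$\Phi(A,M)=\begin{cases}\bar\lambda A,&\rho\le\rho_0,\\ S\,P_\psi(\rho),&\rho_0<\rho<\rho_1,\\ \bar\mu M,&\rho\ge\rho_1.\end{cases}$$
It is continuous by (3). Away from $\rho\in\{\rho_0,\rho_1\}$,
$$\partial_A\Phi\ge1-\psi+\kappa(1-\rho)\psi',\qquad\partial_M\Phi\ge\psi+\kappa\rho\psi'.\tag{9}$$
Indeed, (8) gives equality in the middle region, and the other two regions are immediate.

By (9), $\Phi+\kappa S\psi$ is nondecreasing in $M$, and it equals $\bar\lambda A$ for large $M$. Likewise, $\Phi$ is nondecreasing in $A$ and equals $\bar\mu M$ for large $A$. Thus
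$$\Phi+\kappa S\psi\le\bar\lambda A,\qquad\Phi\le\bar\mu M.\tag{10}$$

Let $\Phi_t=\Phi(A_t,M_t)$. We claim that $\chi_t(\theta_t)\le\Phi_t-\Phi_{t-1}$. Consider the segment $(A_{t-1}+\tau a_t,M_{t-1}+\tau m_t)$ for $0<\tau\le1$. The claim is trivial if $a_t=m_t=0$. Otherwise, $\rho$ is constant or strictly monotone along the segment.

If $\rho$ is constant, then $\chi_t(\psi_t)=(1-\psi_t)a_t+\psi_tm_t$. The claim follows from homogeneity and $\Phi\ge(1-\psi)A+\psi M$.

If $\rho$ is strictly monotone, use $S\,d\rho/d\tau=(1-\rho)a_t-\rho m_t$ and (9) to get
$$\Phi_t-\Phi_{t-1}\ge\int_0^1\Big[(1-\psi)a_t+\psi m_t+\kappa S\Big|\frac{d\psi}{d\tau}\Big|\Big]d\tau=\chi_t(\bar\psi),$$
where $\bar\psi=\int_0^1\psi\,d\tau$. The equality is integration by parts, using monotonicity of $\psi$ along the segment. The point $\bar\psi$ lies between $\psi_{t-1}$ and $\psi_t$, where $\chi_t$ is affine. So $\chi_t(\theta_t)\le\chi_t(\bar\psi)$, proving the claim.

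Summing the claim and using the triangle inequality gives $V_t+\kappa S_t|\psi_t-\theta_t|\le\Phi_t$. By (10), $V_t+\kappa S_t\theta_t\le\bar\lambda A_t$ and $V_t\le\bar\mu M_t$. Now apply (7).

**Part (b).** Condition (4) implies
$$w(\mu-\kappa-z)\ge(1+\kappa)(\mu-1),\qquad z(\lambda-\kappa-w)\ge(1+\kappa)(\lambda-1).\tag{11}$$
We maintain the following invariants:

- If $\theta=0$, then $V\le\min\{\lambda A,A+zM\}$ and $wA\le(\mu-1)M$.
- If $\theta=1$, then $V\le\min\{\mu M,M+wA\}$ and $zM\le(\lambda-1)A$.

They hold initially and are preserved when there is no switch. When $\theta=0$, they combine with (11) to give
$$V+\kappa S\le(1+\kappa)A+(z+\kappa)M\le\mu M.$$
So both ratios hold in this state. A switch to ML at step $t$ then yields
$$V_t\le\mu M_{t-1}+m_t\le\mu M_t\le M_t+wA_t.$$
It also yields $zM_t\le(\mu-1)M_t<wA_t\le(\lambda-1)A_t$, so the invariant for $\theta=1$ holds. The other state is symmetric. ∎

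### B. Proof of Proposition IV.2

Put $r=(1-\rho_0)/\rho_0>0$ and $R=(1-\rho_0)/(1-\rho_1)>1$. Substituting $\rho=\rho_0+\sigma(1-\rho_0)$ in (3) gives
$$\frac{2\kappa}{\bar\lambda-1}=I:=\int_0^{1-1/R}\big((1+\sigma r)(1-\sigma)\big)^{-\nu}d\sigma,\qquad\frac{\bar\mu-1}{\bar\lambda-1}=\Big(1+r-\frac rR\Big)^{1-\nu}\frac{R^\nu}{r}.$$
In particular, $\bar\lambda>1$ always.

If $\kappa>1$, then $I<I_\infty:=1/(1-\nu)=2\kappa/(\kappa-1)$, so $\bar\lambda>\kappa$. Moreover,
$$I_\infty-I=\frac{R^{\nu-1}}{1-\nu}+\int_0^{1-1/R}\frac{1-(1+\sigma r)^{-\nu}}{(1-\sigma)^\nu}\,d\sigma.$$
The last integral is $\Theta(\min(r,1))$ for $R\ge2$. Hence $\bar\lambda\le\kappa+\epsilon$ requires $r=O(\epsilon)$ and $R^{\nu-1}=O(\epsilon)$, and these conditions suffice with small enough constants. In this range $\bar\mu=\Theta(R^\nu/r)$. Its infimum is therefore $\Theta(\epsilon^{-1/(1-\nu)})$.

If $\kappa=1$, then $I=\ln(R+rR-r)/(1+r)$. So $\bar\lambda=1+\epsilon$ gives
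$$\bar\mu-1=\frac{\epsilon\,(e^{2(1+r)/\epsilon}+r)}{r(1+r)}.$$
Taking $r=\epsilon/2$ proves the upper bound. The inequalities $1+r\le e^r$ and $e^y\ge ey$ give $\bar\mu-1\ge(2-\epsilon)e\cdot e^{2/\epsilon}$. This bound decreases on $(0,2)$, so it also covers $\bar\lambda<1+\epsilon$.

If $\kappa<1$, take $r=1$. Then $I\ge2^{-\nu}(R^{\nu-1}-1)/(\nu-1)$, so $\bar\lambda=1+\epsilon$ for some $R=O(\epsilon^{-1/(\nu-1)})$. This gives $\bar\mu-1\le\epsilon R^\nu=O(\epsilon^{-1/(\nu-1)})$, and $1/(\nu-1)=2\kappa/(1-\kappa)$. ∎

### C. Proof of Theorem V.2

All lower-bound instances have zero initial actions. Put $H=\max(\alpha,1+\beta)$. We use the following *rounding* observation. If $f_s=H\cdot\mathrm{dist}(\cdot,K_s)$ for a nonempty compact set $K_s$, replacing $x_s$ by a nearest point of $K_s$ does not increase the cost of any prefix. Indeed, the memory costs increase by at most $1+\beta$ times the displacement.

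Since $\lambda<\kappa_\alpha$, there is $\delta_{1:t}$ with $G_t(\delta)>\lambda D$, where $D$ is the denominator in Definition 3. ML always plays 0. The expert plays $\delta_{1:t}$ and then has zero residual for $q$ steps. Let $f_s(x)=\alpha\|x\|$ for $s\le t$, and consider two continuations.

In the first, $f_s(x)=H\|x\|$ for $t<s\le t+q$. ML has cost zero, so $\mathbb E\,\mathrm{cost}(x_{1:t})\le B$. On $(\mathbb R^d)^t$, the total memory cost is a norm and $G_t$ is a seminorm. Thus $\mathbb E\,G_t(x)\le KB$ for a constant $K$ that depends only on $t$ and the memory cost.

In the second, $f_s(x)=H\|x-x_s^\pi\|$ for $t<s\le t+q$. The expert has cost $D$. Rounding the last $q$ actions shows that the algorithm pays at least $G_t(x-\delta)\ge G_t(\delta)-G_t(x)$.

The distribution of $x_{1:t}$ is the same in both continuations, so $G_t(\delta)-\lambda D\le(K+1)B$. Scaling up $\delta$ gives a contradiction. The last assertion of the theorem follows from Theorem V.1 and Proposition IV.2. ∎

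### D. Proof of Theorem V.3

A *history* is a finite sequence of nonnegative pairs $(a_j,m_j)$, each with exactly one positive entry. A *strategy* assigns a weight $\theta\in[0,1]$ to each history. With $V$ as in (2), put
$$U=V+\kappa S\theta,\qquad W=V+\kappa S(1-\theta).$$
The strategy is *valid* if $U\le\lambda A$ and $W\le\mu M$ after every history.

We first show that algorithms for all of $\mathcal C$ yield a valid strategy, which is $\{0,1\}$-valued in case (b). We then show that such strategies exist only in the stated regions.

**Step 1: From algorithms to a valid strategy.** The space of strategies is compact in the product topology, and each constraint is continuous in finitely many weights. It therefore suffices to satisfy the constraints up to an arbitrary error $\epsilon>0$ on an arbitrary finite, prefix-closed set $\mathcal H$ of histories.

We use $f_t=H\cdot\mathrm{dist}(\cdot,K_t)$. Here $K_t$ is the segment $[x^\pi_t,\tilde x_t]$ in case (a), and the pair $\{x_t^\pi,\tilde x_t\}$ in case (b). An instance can be *closed* by $q$ further steps in which both plans have zero residual, with either $K_t=\{x_t^\pi\}$ throughout or $K_t=\{\tilde x_t\}$ throughout.

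Three simplifications are available.

- In case (a), replacing each action by its expectation makes the algorithm deterministic at no extra cost, by Jensen's inequality.
- Running the algorithm on a dilated instance and shrinking its actions makes $B$ as small as we wish.
- After rounding, $x_t=x_t^\pi+\vartheta_t\delta_t$, where $\delta=\tilde x-x^\pi$. Here $\vartheta_t\in[0,1]$ in case (a), and $\vartheta_t\in\{0,1\}$ in case (b).

For $\kappa=1$, take $d$ to be at least the length of every history in $\mathcal H$. At step $j$, the expert moves by $-a_j$ and ML moves by $m_j$ in coordinate $j$. With $\theta_j=\vartheta_j$, the algorithm pays exactly $V$, and the two closings give exactly $U$ and $W$. This settles the case.

For $\kappa>1$, choose $\kappa'\in(1,\kappa)$ so that replacing $\kappa$ by $\kappa'$ changes $U$ and $W$ by at most $\epsilon/3$ on $\mathcal H$, for all weights. Choose a unit vector $v_1$, a norm-one functional $\varphi_0$ with $\varphi_0(v_1)=1$, and a unit vector $v_2\in\ker\varphi_0$. Then
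$$\|c_1v_1+c_2v_2\|\ge\max\{|c_1|,|c_2|/2\}.\tag{12}$$
Since $d\ge3$, some nonzero functional vanishes on $v_1$ and $v_2$. Adding a suitable multiple of it to $\varphi_0$ gives a functional $\varphi$ of norm $\kappa'$ with $\varphi(v_1)=1$ and $\varphi(v_2)=0$. Choose a unit vector $v_3$ with $\varphi(v_3)=\kappa'$.

Let $q\ge2$ be at least the length of every history in $\mathcal H$. Put $\eta=\kappa/\kappa'-1$ and define
$$C_qx=\varphi(x)v_1,\qquad C_1x=\eta\,\varphi(x)v_2,$$
with all other $C_i$ zero. The matrix $C_q$ stores $q$ separate deviations, and $C_1$ imposes a small recurring charge for weighting them differently.

Every sequence $\delta$ satisfies $\varphi(\delta_t)=\varphi(\delta_{t-q})+\varphi((L\delta)_t)$. Therefore
$$G_t(\delta)\le(1+\eta)\sum_{j=0}^{q-1}|\varphi(\delta_{t-j})|\le\kappa\sum_{s\le t}\|(L\delta)_s\|,$$
and this memory cost belongs to $\mathcal C$. Take an algorithm for it with $B\le\epsilon/3$.

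Divide time into blocks of $q$ steps, and call the position within a block its *slot*. Encode the $j$th pair of a history by a phase of $N$ blocks. In slot $j$ of the first block of phase $j$, the expert has residual $-a_jv_3$ and ML has residual $m_jv_3$. We say that this step *activates* slot $j$. All other residuals of the two plans are zero.

The plans then cost $A$ and $M$. Write $s_i=a_i+m_i$. In slot $i$, the value $\varphi(\delta_t)$ is zero before activation and $\kappa's_i$ from then on. The term $E_t$ in (6) becomes
$$E_t=(\vartheta_t-\vartheta_{t-q})\varphi(\delta_{t-q})v_1+\eta(\vartheta_t-\vartheta_{t-1})\varphi(\delta_{t-1})v_2.\tag{13}$$

In phase $j$, select the algorithm's cheapest block among blocks $2,\dots,N$, breaking ties by time. Let $\theta_j$ be its weight in slot 1. This depends only on the first $j$ pairs, so it defines a strategy on $\mathcal H$.

The selected block costs at most $(\lambda A_j+B)/(N-1)$. By (12) and (13), each slot $i\in\{2,\dots,j\}$ of that block costs at least $\frac12\eta\kappa's_{i-1}|\vartheta_t-\vartheta_{t-1}|$. Hence its weights in slots $1,\dots,j$ are within $\zeta_N$ of $\theta_j$, where $\zeta_N\to0$ uniformly on $\mathcal H$ as $N\to\infty$.

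Now close a history of length $n$ at the expert, and consider slot $i\le n$. Let $\vartheta$ be its weight at activation. Applying $\varphi/\kappa'$ to (6) shows that this step costs at least $|\vartheta m_i-(1-\vartheta)a_i|$. This equals $(1-\vartheta)a_i+\vartheta m_i$, since one of $a_i,m_i$ is zero. By (12) and (13), each later step in the slot costs at least $\kappa's_i|\vartheta_t-\vartheta_{t-q}|$. The slot's total cost is thus at least
$$(1-\vartheta)a_i+\vartheta m_i+\kappa's_i\Big(|\vartheta-\theta_i|+\sum_{j=i+1}^n|\theta_j-\theta_{j-1}|+\theta_n-2n\zeta_N\Big).$$
Since $\kappa'\ge1$, this expression is minimized at $\vartheta=\theta_i$. Summing over $i$ gives $U$, computed with $\kappa'$, minus $2n\kappa'S_n\zeta_N$. For large $N$, we obtain $U\le\lambda A+\epsilon$. Closing at ML gives $W\le\mu M+\epsilon$ in the same way.

**Step 2: A valid strategy implies $(\lambda,\mu)\in\mathcal R_\kappa$.** For $\rho\in(0,1)$, let $u^*(\rho)$ and $w^*(\rho)$ be the suprema of $U/S$ and $W/S$ over histories with $A/S=\rho$. Then
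$$0\le u^*\le\lambda\rho,\qquad0\le w^*\le\mu(1-\rho).$$

*A recursion.* Append $(s,0)$ to a history, mark the new quantities by $+$, and put $\tau=s/S^+$. Then
$$W^+\ge W+(1+\kappa)(1-\theta^+)s=W+\nu\tau(W^+-U^++\kappa S^+).$$
Since $\nu\le1$, it follows that for all $\tau\in(0,1)$,
$$(1-\tau)w^*(\rho)\le(1-\nu\tau)w^*(\rho^+)+\nu\tau\big(u^*(\rho^+)-\kappa\big),\qquad\rho^+=\rho+\tau(1-\rho).\tag{14}$$
Appending $(0,s)$ gives the same inequality with $u^*$ and $w^*$ exchanged and $\rho^+=(1-\tau)\rho$.

*Choice of an interval.* Suppose that $(\lambda,\mu)\notin\mathcal R_\kappa$. For small $c>0$, define $\rho_0(c)$ and $\rho_1(c)$ by
$$\lambda-1=2\kappa c(1-\rho_0)\omega(\rho_0),\qquad\mu-1=2\kappa c\rho_1\omega(\rho_1).$$
As $c$ grows, $\rho_0$ increases from 0 and $\rho_1$ decreases from 1, until they meet at some $\bar c$. On $(0,\bar c)$, put $F(c)=c\int_{\rho_0}^{\rho_1}\omega>0$. By (3) and our supposition, $F<1$.

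The function $F$ tends to 0 at both ends of $(0,\bar c)$. For $c\to0$, this holds because the integral is bounded when $\kappa>1$ and is $O(\log(1/c))$ when $\kappa=1$. Fix a maximizer $c$, and define
$$Q(\rho)=\frac{2\kappa\rho(1-\rho)\omega(\rho)}{1+\kappa-2\rho}.$$
Implicit differentiation gives $c\,\omega(\rho_0)\rho_0'=Q(\rho_0)$ and $c\,\omega(\rho_1)\rho_1'=-Q(1-\rho_1)$. Hence $F'(c)=0$ reads
$$\int_{\rho_0}^{\rho_1}\omega=Q(\rho_0)+Q(1-\rho_1).$$
So $\omega$ has a primitive $\hat\vartheta$ with $\hat\vartheta(\rho_0)=-Q(\rho_0)$ and $\hat\vartheta(\rho_1)=Q(1-\rho_1)$. Since $F(c)<1$, the function $c\,\omega$ has a primitive $\vartheta_0$ with values in $(0,1)$ on $[\rho_0,\rho_1]$.

*Comparison functions.* For $b\in\mathbb R$, define on $[\rho_0,\rho_1]$
$$\vartheta_b=\vartheta_0+b\hat\vartheta,\qquad u_b=P_{\vartheta_b}+\kappa\vartheta_b,\qquad w_b=P_{\vartheta_b}+\kappa(1-\vartheta_b).$$
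By (8),
$$w_b+(1-\rho)w_b'=\nu(w_b-u_b+\kappa),\qquad u_b-\rho u_b'=\nu(u_b-w_b+\kappa).\tag{15}$$
Moreover, $u_b=u_0+b\hat u$ and $w_b=w_0+b\hat w$, where
$$\hat u=(1+\kappa-2\rho)\big(\hat\vartheta+Q(\rho)\big),\qquad\hat w=(\kappa-1+2\rho)\big(Q(1-\rho)-\hat\vartheta\big).$$
A direct calculation gives
$$\omega+Q'=\frac{2\kappa(1+\kappa)(1-\rho)\omega}{(1+\kappa-2\rho)^2}>0.$$
Thus $\hat u$ vanishes at $\rho_0$ and is positive on the rest of the interval. Symmetrically, $\hat w$ vanishes at $\rho_1$ and is positive on the rest. For every $b$,
$$u_b(\rho_0)-\lambda\rho_0=(1+\kappa-2\rho_0)\vartheta_0(\rho_0)>0,$$
$$w_b(\rho_1)-\mu(1-\rho_1)=(\kappa-1+2\rho_1)(1-\vartheta_0(\rho_1))>0.$$
Fix $\sigma>0$ smaller than both margins, and define the gaps
$$Y_b=u_b-\sigma-u^*,\qquad Z_b=w_b-\sigma-w^*.$$
For each $b$, the gap $Y_b$ is bounded below by a positive constant near $\rho_0$, and the same holds for $Z_b$ near $\rho_1$.

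*Sliding.* Consider the set of $b$ for which both gaps are nonnegative on $[\rho_0,\rho_1]$. It contains all large $b$: near the respective endpoint use the bound for $b=0$, and elsewhere use positivity of $\hat u$ and $\hat w$. The set is closed, and it is bounded below because $u^*\ge0$. Let $b$ be its minimum.

Choose $\zeta>0$ such that $Z_b$ has a positive infimum on $[\rho_1-\zeta,\rho_1]$. For $\rho\in[\rho_0,\rho_1-\zeta]$ and $\tau\le\zeta$, the point $\rho^+$ in (14) lies in $[\rho_0,\rho_1]$. Taylor's formula and (15) give, uniformly in $\rho$,
$$(1-\tau)w_b(\rho)=(1-\nu\tau)w_b(\rho^+)+\nu\tau\big(u_b(\rho^+)-\kappa\big)+O(\tau^2).$$
Subtracting (14) yields
$$(1-\tau)Z_b(\rho)\ge(1-\nu\tau)Z_b(\rho^+)+\nu\tau Y_b(\rho^+)+\sigma\tau-O(\tau^2).$$
For a sufficiently small fixed $\tau$, the right side is at least $\sigma\tau/2$. Hence $\inf Z_b>0$, and symmetrically $\inf Y_b>0$. Since $\hat u$ and $\hat w$ are bounded, $b$ can be decreased, contradicting its minimality. This proves (a).

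**Step 3: A valid $\{0,1\}$-valued strategy implies $(\lambda,\mu)\in\mathcal D_\kappa$.** Consider only histories with $A,M>0$. Give a history with $\theta=0$ the score $z=(V-A)/M$, and a history with $\theta=1$ the score $w=(V-M)/A$. When $\theta=0$, validity gives
$$(1+\kappa)A\le(\mu-\kappa-z)M,\tag{16}$$
so $z<\mu-\kappa$. Symmetrically, $w<\lambda-\kappa$.

Start from a history with $\theta=0$ and append copies of $(s,0)$. The score $z$ stays constant until the strategy switches, and (16) forces it to switch eventually. Let $A^-\ge A$ be the expert's cost just before the switching step. The new score is
$$w=\frac{(1+\kappa)A^-+(z+\kappa-1)M}{A^-+s}.$$
It is nonnegative, because the switch alone costs at least $\kappa M\ge M$. By symmetry, nonnegative scores of both kinds occur.

Let $z^*$ and $w^*$ now denote the suprema of the two scores. For an attained score $z\ge0$, apply (16) at $A^-$ and let $s\to0$. This gives $w^*(\mu-\kappa-z)\ge(1+\kappa)(\mu-1)$. Letting $z\to z^*$ and using symmetry, we see that $(w^*,z^*)$ satisfies (11). By the Cauchy–Schwarz inequality,
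$$\sqrt{1+\kappa}\Big(\sqrt{\mu-1}+\sqrt{\lambda-1}\Big)\le\sqrt{w^*(\mu-\kappa-z^*)}+\sqrt{(\lambda-\kappa-w^*)z^*}\le\sqrt{(\lambda-\kappa)(\mu-\kappa)}.$$
This is (4), and $\lambda,\mu>\kappa$ because nonnegative scores occur. This proves (b). ∎

## References

[1] P. Li, J. Yang, and S. Ren. Robustified learning for online optimization with memory costs. *INFOCOM*, 2023. arXiv:2305.00677.

[2] P. Li, J. Yang, A. Wierman, and S. Ren. Robust learning for smoothed online convex optimization with feedback delay. *NeurIPS*, 2023. arXiv:2310.20098.

[3] A. Antoniadis, C. Coester, M. Eliáš, A. Polak, and B. Simon. Online metric algorithms with untrusted predictions. *ICML*, 2020.

[4] N. Christianson, T. Handina, and A. Wierman. Chasing convex bodies and functions with black-box advice. *COLT*, 2022. arXiv:2206.11780.

[5] D. Rutten, N. Christianson, D. Mukherjee, and A. Wierman. Smoothed online optimization with unreliable predictions. *Proc. ACM Meas. Anal. Comput. Syst.*, 2023. arXiv:2202.03519.

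[6] N. Christianson, J. Shen, and A. Wierman. Optimal robustness-consistency tradeoffs for learning-augmented metrical task systems. *AISTATS*, 2023.

[7] Z. Ali. The price of near-perfect consistency in online metric matching with predictions. arXiv:2608.08653, 2026.

[8] L. Zhang, W. Jiang, S. Lu, and T. Yang. Revisiting smoothed online learning. *NeurIPS*, 2021.

[9] G. Shi, Y. Lin, S.-J. Chung, Y. Yue, and A. Wierman. Online optimization with memory and competitive control. *NeurIPS*, 2020.

[10] M.-Y. Kao, J. H. Reif, and S. R. Tate. Searching in an unknown environment: An optimal randomized algorithm for the cow-path problem. *Information and Computation*, 131(1):63–80, 1996.

[11] S. Angelopoulos. Online search with a hint. arXiv:2008.13729, 2020.

[12] S. Angelopoulos, T. Lidbetter, and K. Panagiotou. Search games with predictions. arXiv:2401.01149, 2024.

[13] A. Blum and C. Burch. On-line learning and the metrical task system problem. *Machine Learning*, 39:35–58, 2000.

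[14] N. Bansal, A. Gupta, R. Krishnaswamy, K. Pruhs, K. Schewior, and C. Stein. A 2-competitive algorithm for online convex optimization with switching costs. *APPROX/RANDOM*, 2015.

[15] H. Berestycki and L. Nirenberg. On the method of moving planes and the sliding method. *Bol. Soc. Brasil. Mat.*, 22:1–37, 1991.
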